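# A Consistent and Rate-Optimal Estimator for Data-Oriented Parsing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zollmann and Sima'an proved that their estimator DOP\* for Data-Oriented Parsing (DOP) is consistent for every distribution over parse trees. Their theorem gives no rate. We show that DOP\* can need exponentially large treebanks even when the source is a context-free grammar with three rules.

We then construct a DOP estimator that is strongly consistent in total variation for every distribution and competes with all stochastic tree-substitution grammars at once. Given $n$ trees, its error is at most a constant times the error of any such grammar plus $\sqrt{\kappa\lambda/n}$. Here $\kappa$ counts the fragments and substitution sites of that grammar, and $\lambda$ is the root mean square of its logarithmic tree size. The term $\sqrt{\kappa\lambda/n}$ is minimax optimal up to a constant. The estimator keeps $o(n)$ fragments for every source, and a bounded expected number when the source is a grammar. A second estimator, trainable in polynomial time, is also consistent for every distribution. For each grammar of finite mean tree size it attains the rate $n^{-1/2}$ and identifies a smallest equivalent grammar in the limit.

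*Keywords:* Data-Oriented Parsing, tree-substitution grammar, consistency, oracle inequality, minimax rate

## 1. Motivation

A statistical parser ranks the analyses of a sentence by probabilities estimated from a treebank. In Data-Oriented Parsing [7], these probabilities come from a stochastic tree-substitution grammar (STSG) whose productions may be arbitrary fragments of the treebank trees. The model can therefore express anything from a probabilistic context-free grammar (PCFG) to a list of memorized trees, and the estimator has to choose among these.

Johnson [14] showed that the original estimator, DOP1, is inconsistent. Zollmann and Sima'an [21] answered with DOP\*. They proved that it is consistent for all distributions over parse trees (their Theorem 5.1), and that its number of fragments is at most linear in the size of the treebank (their Theorem 5.2).

Memorizing the treebank is consistent too. The reason for using fragments is that a source built from a few recurring pieces ought to be learnable long before its typical trees have been seen. The consistency theorem does not promise this, and we shall see that DOP\* does not achieve it.

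We strengthen the theorem to one that does. Our estimator, DOP°, returns a grammar $\hat G$ of treebank fragments. For every distribution $p$, every STSG $G$ and every treebank size $n$, it satisfies

$$\mathbb E\left[d(p,p_{\hat G})+\sqrt{\kappa(\hat G)/n}\right]\le C\left(d(p,p_G)+\sqrt{\kappa(G)\lambda(G)/n}\right).$$

Here $d$ is total variation distance and $C$ is an absolute constant. The quantity $\kappa(G)$ charges a fragment only for its root and substitution sites, however many words and internal nodes it has. The logarithmic size parameter $\lambda(G)$ is finite for every grammar, including those of infinite mean tree size. The estimator is told nothing about $G$, and nothing is assumed about $p$.

DOP° is trained by exhaustive search. We therefore also give a polynomial-time estimator, DOP†. It keeps universal consistency and the rate $n^{-1/2}$ for grammars of finite mean tree size, with constants that depend on the source.

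Section 2 fixes notation and states the tools we use, and Section 3 reviews earlier work. Section 4 proves the lower bound for DOP\* and defines DOP°. Section 5 proves the main theorem and its optimality. Section 6 treats DOP†, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

Let $\Omega$ be the set of parse trees over finite sets $V_N$ of nonterminals and $V_T$ of terminals. As in the consistency proof of [21], the start symbol $S$ labels the root and no other node. We write $|t|$ for the number of nodes of $t$, $\log$ for the natural logarithm and $\lg$ for the binary one.

A treebank $\mathrm{TB}=\langle X_1,\dots,X_n\rangle$ consists of independent samples from a distribution $p$ on $\Omega$. Its relative frequency distribution is $p_n$. The total variation distance is

$$d(p,q)=\sum_t\,(p(t)-q(t))_+=\tfrac12\sum_t|p(t)-q(t)|=\sup_{W\subseteq\Omega}|p(W)-q(W)|.$$

An estimate $\hat p$ is *strongly consistent* if, for every $p$, we have $d(p,\hat p)\to0$ almost surely. This implies consistency in the sense of [21], which asks that $\sup_t\mathbb P(|\hat p(t)-p(t)|\ge\varepsilon)\to0$ for each $\varepsilon>0$.

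The distance $d$ also controls parsing accuracy. The exact match rate of a parser is the $p$-probability of the set of trees it outputs. Hence choosing the most probable parse under $\hat p$ loses at most $2d(p,\hat p)$ against the best parser.

### 2.2. Grammars and Their Complexity

A *fragment* is a finite tree with at least two nodes whose internal nodes carry nonterminals, with $S$ allowed only at the root. Its nonterminal leaves are its *sites*. A fragment *occurs* in $t$ if some subtree of $t$ arises from it by substitution at its sites. A *frame* is a finite set $F$ of fragments in which $S$ and every site label appear as root labels. Let $\Pi(F)$ be the set of weight functions $\pi:F\to[0,1]$ that sum to one for each root label.

A derivation starts from $S$ and repeatedly fills the leftmost site with a fragment drawn according to $\pi$. The probability $p_\pi(t)$ of obtaining $t$ is a polynomial in $\pi$ with nonnegative coefficients and degree at most $|t|$. We call $\pi$ *tight* if $p_\pi(\Omega)=1$. A *grammar*, or STSG, is a pair $G=(F,\pi)$ with $\pi$ tight, and we write $p_G=p_\pi$.

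A *DOP estimator* maps each treebank to a grammar all of whose fragments occur in that treebank. Its estimates are thus eligible distributions in the sense of [21].

The root and the sites of a fragment are its *joints*. For $T$ distributed according to $p_G$, put

$$\kappa(G)=\sum_{f\in F}(\text{number of joints of }f),\qquad \lambda(G)=\left(\mathbb E\,\lg^2(2|T|)\right)^{1/2}.$$

Since $\lg^2$ is concave on $[4,\infty)$, we have $2\le\lambda(G)\le\lg(2\,\mathbb E|T|)$. We need two facts of a kind familiar from branching processes.

**Lemma 2.1** *Every grammar has $\lambda(G)<\infty$. If $\mathbb E|T|<\infty$, then $\mathbb E(1+\delta)^{|T|}<\infty$ for some $\delta>0$.*

*Proof.* Delete fragments of weight zero and labels that cannot be reached from $S$. Let $y_A(z)$ be the generating function of the size of a tree derived from $A$, and let $e(f)\ge1$ count the nodes of $f$ that are not sites. By induction on derivation depth, $(y_A(z))_A$ is the least solution in $[0,\infty]$ of

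$$(1)\qquad y_A=\sum_{f:\,\mathrm{root}(f)=A}\pi(f)\,z^{e(f)}\prod_{s\text{ site of }f}y_{\mathrm{label}(s)}.$$

Thus $y_S$ is semialgebraic on $[0,1]$. It is also continuous there, with $y_S(1)=1$. A continuous semialgebraic function on a compact interval is Hölder continuous, by Łojasiewicz's inequality [6, Section 2.6]. So for some $a,\gamma>0$ and all $m\ge1$,

$$(1-e^{-1})\,\mathbb P(|T|\ge m)\le1-y_S(1-1/m)\le am^{-\gamma}.$$

This gives $\lambda(G)<\infty$.

If $\mathbb E|T|<\infty$, the mean size $m_A$ is finite for every remaining label. Substitute $z=1+\delta$ and $y_A=1+2\delta m_A$ into the right side of (1). By the linear equations for the means, the result is $y_A-\delta\sum_{\mathrm{root}(f)=A}\pi(f)e(f)+O(\delta^2)$. For small $\delta$ this is at most $y_A$, so the least solution is finite. □

### 2.3. Statistical and Algebraic Tools

We use the following published results.

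**Bounded differences** [11, Chapter 2]. If changing one $X_i$ changes $Z=Z(X_1,\dots,X_n)$ by at most $a/n$, then $\mathbb P(Z-\mathbb EZ>a\sqrt{x/n})\le e^{-x}$.

**Vapnik–Chervonenkis (VC) classes** [11, Chapters 3 and 4]. Let $\sigma_i$ be independent uniform signs. For every class $\mathcal W$ of sets,

$$\mathbb E\sup_{W\in\mathcal W}|p_n(W)-p(W)|\le\frac2n\,\mathbb E\sup_{W\in\mathcal W}\Big|\sum_{i\le n}\sigma_i1_W(X_i)\Big|.$$

There is an absolute integer $c_0\ge1$ such that, if $\mathcal W$ has VC dimension at most $v$ with $v\ge1$, then $\mathbb E\sup_W|\sum_{i\le m}\sigma_i1_W(t_i)|\le c_0\sqrt{vm}$ for all $t_1,\dots,t_m$.

**Warren's bound** [12]. For $m\ge v$, a list of $m$ polynomials of degree at most $L$ in $v$ real variables takes at most $(8eLm/v)^v$ sign vectors in $\{-,0,+\}^m$.

**Fano's inequality** [18, Chapter 2]. Let $q_1,\dots,q_J$ have pairwise distances at least $2s$, and let $\mathrm{KL}(q_j\|q_0)\le\beta$ for some $q_0$ and all $j$. Then every estimator has, for some $j$, expected error at least $s\,(1-(n\beta+\log2)/\log J)$ under $q_j$.

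**Cartan's division theorem with bounds** [13, Section II.D]. Let $g_1,\dots,g_m$ be holomorphic on an open neighbourhood $U$ of $z\in\mathbb C^v$. There are an open neighbourhood $U'\subseteq U$ of $z$ and a constant $a$ with the following property. Every bounded holomorphic $g$ on $U$ whose germ at $z$ lies in the ideal generated by the $g_i$ can be written on $U'$ as $\sum_ih_ig_i$, with $|h_i|\le a\sup_U|g|$.

**Real arithmetic** [3]. The first-order theory of the reals is decidable. For sentences with a fixed number of variables, a fixed number of polynomials and fixed degrees, the running time is polynomial in the bit length of the coefficients.

## 3. Overview of Estimation for Data-Oriented Parsing

### 3.1. The Estimator DOP\*

Fix $r\in(0,1)$. DOP\* [21, Figure 5] splits the treebank into a held-out corpus HC of $\lceil rn\rceil$ trees and an extraction corpus EC. We assume that both are nonempty and write $p_{\rm HC}$ and $p_{\rm EC}$ for their relative frequency distributions.

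Each held-out tree that can be derived from fragments of EC receives a shortest such derivation. The weights are the relative frequencies, per root label, of the fragments in these derivations. They are tight by [8]. If no held-out tree is derivable, we let the estimate be $p_{\rm EC}$.

Write $p^*$ for the estimate. A tree of EC has a derivation of length one, and each derivation uses exactly one fragment with root $S$. This gives the central inequality of [21]:

$$(2)\qquad p^*(t)\ge p_{\rm HC}(t)\quad\text{for all }t\in\mathrm{EC}.$$

The trees outside EC have total probability at most $d(p,p_{\rm EC})$, so (2) yields

$$(3)\qquad d(p,p^*)\le d(p,p_{\rm EC})+d(p,p_{\rm HC}).$$

Now $\mathbb E\,d(p,p_m)\le\sum_t\min\{p(t),\sqrt{p(t)/m}\}\to0$. By bounded differences and the Borel–Cantelli lemma, both terms in (3) tend to zero almost surely. Strong consistency is therefore only a short step from [21]. Our concern is to combine it with fast convergence.

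### 3.2. Other Estimators and Related Work

Consistency for DOP is also studied in [17], and Nguyen [16] considers a rank-preserving notion. Zuidema [22] showed that the DOP estimators then known fail to recover the weights of a generating STSG. Parsimonious [23] and Bayesian [10] methods aim at small fragment sets. We know of no convergence rate for any of these methods that covers all STSGs.

The closest finite-sample results we know are those of Cohen and Smith [9]. They treat the weights of a fixed probabilistic grammar under log-loss, with tail assumptions on the source. Leland and Choi [15] give sample bounds for probabilistic circuits over finitely many Boolean variables. In our setting the fragments are unknown and of unbounded size, and the source is arbitrary.

Several general ideas below are borrowed.

- Selection by minimum distance over comparison sets is due to Yatracos [20]. It was developed by Devroye and Lugosi [11], and with penalties by Biau and Devroye [5].
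- Bounds that trade approximation error against complexity go back at least to Barron and Cover [2].
- Bounding VC dimension through sign vectors follows Goldberg and Jerrum [12].
- Describing a model by pointing into the sample is the idea behind compression schemes [1].

What is specific to DOP is that a fragment can be named by pointing only to its joints. We combine this with a penalty stratified by tree size, which removes the need for tail assumptions.

## 4. A Consistent and Rate-Optimal Estimator for DOP

Before introducing a new estimator, we check that a better analysis of DOP\* would not suffice.

### 4.1. DOP\* Converges Slowly

Inequality (2) forces DOP\* to overestimate any rare tree that happens to appear in both corpora.

**Theorem 4.1** *There is $c_r>0$ such that for every $p$ and all $n\ge2/(1-r)$,*

$$\mathbb E\,d(p,p^*)\ge c_r\;p\left\{t:\tfrac1{10n}\le p(t)\le\tfrac1{2n}\right\}.$$

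*Proof.* We have $|\mathrm{HC}|\ge rn$ and $|\mathrm{EC}|\ge(1-r)n/2$. So a tree $t$ in the displayed set lies in both corpora with probability at least $c_r=(1-e^{-r/10})(1-e^{-(1-r)/20})$. In that case (2) gives $p^*(t)\ge1/n$, and hence $p^*(t)-p(t)\ge p(t)$. Sum over $t$. □

**Corollary 4.2** *Let $p$ come from the PCFG with rules $S\to A$, $A\to AA$ and $A\to a$, of weights $1$, $\theta$ and $1-\theta$. For some $c>0$ and all large $n$,*

$$\mathbb E\,d(p,p^*)\ge c\,(\log n)^{-3/2}\ \text{ if }\theta=\tfrac12,\qquad \mathbb E\,d(p,p^*)\ge c\,n^{-0.08}\ \text{ if }\theta=\tfrac13.$$

*Proof.* Put $u=\theta(1-\theta)>1/5$. A tree with $m$ binary nodes has probability $(1-\theta)u^m$. This lies in $[1/(10n),1/(2n)]$ for some $m=\log n/\log(1/u)+O(1)$. Such trees are counted by the Catalan numbers, so their total probability is of order $(4u)^mm^{-3/2}$. For $\theta=1/2$ we have $4u=1$. For $\theta=1/3$, use $\log(9/8)/\log(9/2)<0.08$. □

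For $\theta=1/2$, expected error $\varepsilon$ thus requires at least $\exp(c'\varepsilon^{-2/3})$ trees. For $\theta=1/3$, convergence is very slow although the mean sentence length is two. DOP° will need $O(\varepsilon^{-2})$ trees in both cases.

### 4.2. The New Estimator DOP°

We test a candidate grammar only on sets that separate two grammars of limited complexity:

$$W(G_1,G_2,h)=\{t\in\Omega:\ |t|\le h,\ p_{G_1}(t)>p_{G_2}(t)\}.$$

Let $\mathcal W_k$ be the class of all these sets with $h\in\mathbb N$ and $\kappa(G_1),\kappa(G_2)\le k$.

Large trees contain more fragments, so tests on them are noisier. To account for this, partition $\Omega$ into the layers $\Omega_j=\{t:2^j\le\lg(2|t|)<2^{j+1}\}$ for $j\ge1$. For a distribution $\mu$, and with $K=16c_0+1$, define

$$\psi_k(\mu)=\sum_{j\ge1}\min\left\{\mu(\Omega_j),\sqrt{\mu(\Omega_j)\,k2^j/n}\right\},\qquad \mathrm{pen}(k)=K\left(\psi_k(p_n)+\sqrt{k/n}\right).$$

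The penalty increases with $k$. Each summand of $\psi_k$ is a concave, nondecreasing, 1-Lipschitz function of $\mu(\Omega_j)$. Hence $\psi_k$ is concave, and

$$(4)\qquad|\psi_k(\mu)-\psi_k(\nu)|\le d(\mu,\nu).$$

The estimator is stated in Figure 1.

> 1. Put $H=\max_i|X_i|$ and $Q=n^2H$.
> 2. The *candidates* are the grammars with at most $2n$ joints whose fragments occur in TB and whose weights are multiples of $1/Q$.
> 3. For a candidate $E$ and $1\le k\le2n$, let $D_k(E)$ be the maximum of $|p_E(W)-p_n(W)|$ over the sets $W=W(G_1,G_2,H)$, where $G_1,G_2$ are candidates with at most $k$ joints each.
> 4. Return a candidate $\hat G$ minimizing
> $$\mathrm{score}(E)=\max_{1\le k\le2n}\big(D_k(E)-\mathrm{pen}(k)\big)+2\,\mathrm{pen}(\kappa(E)).$$

*Figure 1: The DOP° estimation algorithm*

A single treebank tree with weight one is a candidate with one joint, so every maximum is over a nonempty set. The candidates and the test sets are finite, and tightness is decidable by (1). Thus Figure 1 describes a terminating algorithm and a DOP estimator.

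## 5. Properties of DOP°

### 5.1. DOP° Competes with Every Grammar

**Theorem 5.1** *There is an absolute constant $C$, independent of $V_N$ and $V_T$, with the following property. For every distribution $p$ on $\Omega$, every grammar $G$, every $n\ge1$ and every $x>0$, with probability at least $1-4e^{-x}$,*

$$(5)\qquad d(p,p_{\hat G})+\sqrt{\frac{\kappa(\hat G)}n}\le C\left(d(p,p_G)+\sqrt{\frac{\kappa(G)\lambda(G)+x}n}\right).$$

*Proof.* Write $G=(F,\pi)$, $\kappa=\kappa(G)$, $\lambda=\lambda(G)$ and $\eta=d(p,p_G)$. The left side of (5) is at most $1+\sqrt2$, so we may assume $\kappa\le n$ and $x\le n$. We establish four claims.

CLAIM 1 *The restriction of $\mathcal W_k$ to $\Omega_j$ has VC dimension at most $60k2^j$.*

*Proof.* Suppose that $t_1,\dots,t_m\in\Omega_j$ are shattered, and let $L\ge2$ be their largest size. Put $s=2k$ and $y=m/s$. It suffices to show $y\le15\lg(2L)$, so assume $y\ge30$.

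Given $G_1$ and $G_2$, only those of their fragments that occur in some $t_i$ affect the probabilities of the $t_i$. These fragments form a set $F_0$ with at most $s$ joints. We count the possible sets $F_0$.

Choose one occurrence of each fragment, and list the occurrences in the order of their host trees. An occurrence is determined by its host and the positions of its joints: it consists of the chosen root and all nodes below it, except those strictly below a site. So $F_0$ is determined by two pieces of data.

- The first is the number of listed fragments in each host. There are at most $\binom{m+s}s\le(2ey)^s$ choices.
- The second is a word of length $s$ over the symbols "root at node $a$", "site at node $a$" (for $1\le a\le L$) and "blank". There are at most $(3L)^s$ choices.

Fix $F_0$. The $m$ differences $p_{G_1}(t_i)-p_{G_2}(t_i)$ are polynomials of degree at most $L$ in at most $2s$ weights, where a fragment absent from a grammar has weight zero. By Warren's bound they take at most $(4eLy)^{2s}$ sign vectors. The threshold $h$ acts on the $t_i$ in at most $L$ ways. Therefore

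$$2^m\le L\,(2ey)^s(3L)^s(4eLy)^{2s}.$$

Take $s$-th roots and use $y^3\le2^{y/2}$ for $y\ge30$. This gives $2^y\le96e^3L^4y^3\le2^{11}L^42^{y/2}$. Hence $y\le22+8\lg L\le15\lg(2L)$. ◀

CLAIM 2 *Let $\Delta_k=\sup_{W\in\mathcal W_k}|p_n(W)-p(W)|$. With probability at least $1-e^{-x}$,*

$$\Delta_k\le\mathrm{pen}(k)+K\sqrt{x/n}\qquad\text{for all }k\ge1.$$

*Proof.* Symmetrize, condition on the treebank and split the signed sum into layers. A layer containing $n_j$ sample points contributes at most $n_j$. By Claim 1, its expected contribution is also at most $c_0\sqrt{60k2^jn_j}$. Thus

$$\mathbb E\Delta_k\le16c_0\,\mathbb E\psi_k(p_n).$$

So $\Delta_k-16c_0\psi_k(p_n)$ has nonpositive mean. By (4), changing one tree changes it by at most $K/n$. It therefore exceeds $K\sqrt{(k+x)/n}$ with probability at most $e^{-k-x}$. Sum over $k$. ◀

CLAIM 3 *With probability at least $1-e^{-x}$,*

$$\mathrm{pen}(2\kappa)\le K\left(\eta+12\sqrt{\kappa\lambda/n}+\sqrt{x/n}\right).$$

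*Proof.* Apply bounded differences, then concavity, then (4). With the stated probability,

$$\psi_{2\kappa}(p_n)\le\psi_{2\kappa}(p)+\sqrt{x/n}\le\psi_{2\kappa}(p_G)+\eta+\sqrt{x/n}.$$

Markov's inequality gives $p_G(\Omega_j)\le\min\{1,\lambda^24^{-j}\}$. Hence

$$\psi_{2\kappa}(p_G)\le\sqrt{\frac{2\kappa}n}\left(\sum_{2^j\le\lambda}2^{j/2}+\lambda\sum_{2^j>\lambda}2^{-j/2}\right)\le7\sqrt{\frac{2\kappa\lambda}n}.$$

Adding $\sqrt{2\kappa/n}$ and multiplying by $K$ proves the claim. ◀

CLAIM 4 *With probability at least $1-2e^{-x}$, we have $p\{t:|t|>H\}\le x/n$, and some candidate $G'$ satisfies*

$$\kappa(G')\le2\kappa,\qquad d(p,p_{G'})\le\eta+(\kappa+2x+1)/n.$$

*Proof.* Let $h\ge0$ be the least integer with $p\{|t|>h\}\le x/n$. If $H<h$, the treebank misses the set $\{|t|>h-1\}$, whose probability exceeds $x/n$. This happens with probability at most $e^{-x}$.

Call a fragment of $F$ *seen* if it occurs in TB. Let $B$ be the set of trees in which some unseen fragment of $F$ occurs. Then $B$ contains no $X_i$, and it is one of at most $2^\kappa$ sets fixed in advance. So $p(B)>(\kappa+x)/n$ has probability at most $2^\kappa e^{-\kappa-x}\le e^{-x}$.

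Let $\pi^-$ be $\pi$ rounded down to multiples of $1/Q$. For each root label $A$ of $F$ that appears in TB, choose a complete subtree $c_A$ of a treebank tree with root $A$. Form $G'$ by keeping the seen fragments with weights $\pi^-$ and adding all remaining weight for the label $A$ to $c_A$.

Every site label of a seen fragment appears in TB, so these fragments form a frame. It has at most $2\kappa$ joints. A derivation of $G'$ can be simulated by a derivation of $G$ in which some steps are replaced by the appropriate $c_A$ and everything below them is discarded. Hence $G'$ is tight, and it is a candidate.

To bound the rounding loss, run a derivation of $G$ and mark each use of $f$ independently with probability $1-\pi^-(f)/\pi(f)$. The probability of deriving $t$ without a mark is the value $p_{\pi^-}(t)$ of the parse polynomial at $\pi^-$. Each step is marked with probability at most $|F|/Q\le1/(nH)$, and a tree of size at most $H$ takes at most $H$ steps. Thus

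$$\sum_{|t|\le H}\big(p_G(t)-p_{\pi^-}(t)\big)\le1/n.$$

For $t\notin B$, all derivations use only seen fragments, so $p_{G'}(t)\ge p_{\pi^-}(t)$. Consequently

$$d(p,p_{G'})=\sum_t(p(t)-p_{G'}(t))_+\le p(B)+p\{|t|>H\}+\eta+1/n,$$

which gives the claim. ◀

Now assume that the events of Claims 2–4 hold, and put

$$R=d(p,p_{G'})+K\sqrt{x/n}+2\,\mathrm{pen}(2\kappa).$$

By Claims 3 and 4, and since $\kappa,x\le n$, the quantity $R$ is at most an absolute constant times $\eta+\sqrt{(\kappa\lambda+x)/n}$.

Since $D_k(G')\le d(p,p_{G'})+\Delta_k$, Claim 2 gives $\mathrm{score}(\hat G)\le\mathrm{score}(G')\le R$. So for both $E=\hat G$ and $E=G'$, and all $k\le2n$,

$$(6)\qquad0\le D_k(E)\le R+\mathrm{pen}(k)-2\,\mathrm{pen}(\kappa(E)).$$

Taking $E=\hat G$ and $k=\kappa(\hat G)$ yields $\sqrt{\kappa(\hat G)/n}\le\mathrm{pen}(\kappa(\hat G))\le R$.

Next take $k=\max\{\kappa(\hat G),\kappa(G')\}$ and add the two instances of (6). This gives $D_k(\hat G)+D_k(G')\le2R$. The set $W=W(G',\hat G,H)$ is among those tested in $D_k$, so

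$$\sum_{|t|\le H}(p_{G'}(t)-p_{\hat G}(t))_+=p_{G'}(W)-p_{\hat G}(W)\le2R.$$

Therefore $d(p,p_{\hat G})\le p\{|t|>H\}+d(p,p_{G'})+2R\le x/n+3R$, and (5) follows. □

**Corollary 5.2** *DOP° is strongly consistent for all distributions on $\Omega$. If $p=p_G$ for a grammar $G$, then $\mathbb E\,d(p,p_{\hat G})\le C'\sqrt{\kappa(G)\lambda(G)/n}$ for an absolute constant $C'$. In particular, the expected error is $O(n^{-1/2})$ for every STSG.*

*Proof.* Given $p$ and $\varepsilon>0$, choose a finitely supported distribution within $\varepsilon$ of $p$. It equals $p_G$ for a grammar whose fragments are complete trees. Apply (5) with $x=2\log n$. By the Borel–Cantelli lemma, the left side of (5) almost surely has upper limit at most $C\varepsilon$. Let $\varepsilon\to0$. The bound on the expectation follows by integrating over $x$, and $\lambda(G)<\infty$ by Lemma 2.1. □

### 5.2. The Number of Retained Fragments

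DOP\* keeps every tree that appears in both corpora. Its number of fragments therefore tends to infinity whenever $p$ has infinite support, even if $p$ comes from a PCFG. For DOP°, the size of the grammar adapts to the source.

**Corollary 5.3** *DOP° returns at most $2n$ fragments. For every $p$, it almost surely returns $o(n)$ fragments. If $p=p_G$, the expected number of fragments is at most an absolute constant times $\kappa(G)\lambda(G)$, for all $n$.*

*Proof.* The number of fragments is at most $\kappa(\hat G)\le2n$. The preceding proof shows that $\kappa(\hat G)/n\to0$ almost surely. If $p=p_G$, then (5) gives $\mathbb P\big(\kappa(\hat G)>C^2(\kappa(G)\lambda(G)+x)\big)\le4e^{-x}$. Integrate over $x$. □

### 5.3. The Rate Is Optimal

One might suspect that the factor $\lambda$ is an artifact of Claim 1. It is necessary, even when the number of joints is fixed. The reason is that one long fragment can impose a period that is hard to detect, much as the frequency of a sine wave is.

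**Theorem 5.4** *There are absolute constants $c,\Lambda_0>0$ such that the following holds for all $n\ge1$, $k\ge14$ and $\Lambda\ge\Lambda_0$, provided $|V_N|\ge k$. For every estimator $\hat p$, whether or not it is a DOP estimator, some grammar $G$ with $\kappa(G)\le k$ and $\lambda(G)\le\Lambda$ satisfies*

$$\mathbb E\,d(p_G,\hat p)\ge c\,\min\{1,\sqrt{k\Lambda/n}\}$$

*when the treebank is drawn from $p_G$.*

*Proof.* Put $m=\lfloor k/14\rfloor$, $M=\lfloor2^{(\Lambda-5)/2}\rfloor$, $L=M^2$ and $\rho=e^{-1/L}$. Let $\mathcal P$ be the set of primes in $[5,M]$. By Chebyshev's prime estimate, a large enough $\Lambda_0$ ensures $\log(|\mathcal P|/4)\ge\Lambda/4\ge8\log2$.

Let $\mathrm{Geo}(q)$ give mass $(1-q)q^u$ to each integer $u\ge0$, and put $g=\mathrm{Geo}(\rho)$. For $P\in\mathcal P$, put $\sigma_P=\rho\,2^{-1/P}$. Let $h_P$ be the law of $PY+Z$, where $Y\sim\mathrm{Geo}(\rho^P)$ and $Z\sim\mathrm{Geo}(\sigma_P)$ are independent.

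CLAIM 1 *We have $h_P\le4g$. For $P\ne P'$, we have $d(h_P,h_{P'})\ge c_1$, where $c_1=e^{-3}/320$.*

*Proof.* Summing over the values of $Y$ gives $h_P(u)=a_P\,g(u)\,w_P(u)$. Here $a_P$ is a constant and, with $\{\cdot\}$ denoting the fractional part,

$$w_P(u)=2^{1-\{u/P\}}-2^{-u/P}\in[1/2,\,2].$$

Normalization forces $a_P\in[1/2,2]$, so $h_P\le4g$.

By symmetry assume $a_P\ge a_{P'}$. Consider the integers $u\in[L,3L)$ with $\{u/P\}<1/4$ and $\{u/P'\}\ge3/4$. By the Chinese remainder theorem, any $PP'$ consecutive integers include $\lceil P/4\rceil\lfloor P'/4\rfloor\ge PP'/32$ with such residues. Since $PP'\le L$, there are at least $L/32$ such $u$.

Each of them has $u\ge4P$, so $w_P(u)\ge2^{3/4}-1/16>1.6$, while $w_{P'}(u)\le2^{1/4}<1.2$. Thus $h_P(u)-h_{P'}(u)\ge g(u)/5\ge e^{-3}/(10L)$. Sum over these $u$. ◀

Write a unary tree as the string of its labels from root to leaf. Take a terminal $a$ and distinct nonterminals $A_i,B_i,C_i$ for $1\le i\le m$, and put $t_{i,u}=S(A_iB_iC_i)^{u+1}a$.

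CLAIM 2 *For $v\in\mathcal P^m$ and $0<\varepsilon\le1$, the distribution*

$$q_v(t_{i,u})=\big((1-\varepsilon)g(u)+\varepsilon h_{v_i}(u)\big)/m$$

*is generated by a grammar with $\kappa\le k$ and $\lambda\le\Lambda$.*

*Proof.* For each $i$, put $P=v_i$ and use the following eight fragments, with the index $i$ suppressed.

| Root | Fragment | Weight | Fragment | Weight |
|---|---|---|---|---|
| $S$ | $SA$ | $(1-\varepsilon)/m$ | $SAB$ | $\varepsilon/m$ |
| $A$ | $ABCA$ | $\rho$ | $ABCa$ | $1-\rho$ |
| $B$ | $B(CAB)^P$ | $\rho^P$ | $BC$ | $1-\rho^P$ |
| $C$ | $CABC$ | $\sigma_P$ | $Ca$ | $1-\sigma_P$ |

A derivation beginning with $SA$ produces $t_{i,u}$ with $u\sim g$. One beginning with $SAB$ produces $SAB(CAB)^{PY}C(ABC)^Za=t_{i,PY+Z}$. The grammar has $14m\le k$ joints. Since $|t_{i,u}|=3u+5$, the mean of $g$ is at most $L$, and $h_P\le4g$, the mean tree size is at most $12L+5\le16L$. Hence $\lambda\le\lg(32L)\le\Lambda$. ◀

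A Hamming ball of radius $m/2$ in $\mathcal P^m$ has at most $2^m|\mathcal P|^{m/2}$ elements. A greedy choice therefore gives $J\ge(|\mathcal P|/4)^{m/2}$ vectors that pairwise differ in at least $m/2$ coordinates. Note that $\log J\ge m\Lambda/8\ge4\log2$.

By Claim 1, the corresponding $q_v$ have pairwise distances at least $c_1\varepsilon/2$. For $q_0(t_{i,u})=g(u)/m$, the bound $h_P\le4g$ gives

$$\mathrm{KL}(q_v\|q_0)\le\frac{\varepsilon^2}m\sum_{i,u}\frac{(h_{v_i}(u)-g(u))^2}{g(u)}\le3\varepsilon^2.$$

Choose $\varepsilon^2=\min\{1,\log J/(12n)\}$. Fano's inequality gives expected error at least $c_1\varepsilon/8$ for some $v$. Since $m\ge k/28$, the theorem follows. □

## 6. Training in Polynomial Time

If the constants may depend on the source, exhaustive search over treebank fragments can be avoided. Fix $V_N$ and $V_T$, and list all frames $F_1,F_2,\dots$ in order of their total number of nodes. Put $\tau_n=\lceil\lg n\rceil/\sqrt n$.

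The estimator DOP† in Figure 2 fits the first few frames to the frequencies of small trees. It then tests each fit against the whole treebank. Using the distance between two parts of the sample as the acceptance threshold follows Biau, Cadre, Devroye and Györfi [4].

> 1. Tabulate $p_n$ in order of tree size, and split TB into EC and HC.
> 2. Run rounds $b=1,2,\dots$ for $n$ computation steps in total, and keep the results of the last completed round. In round $b$, do the following for each $i\le b$. Compute a rational $\pi_i\in\Pi(F_i)$ within $1/n$, in each coordinate, of the lexicographically least minimizer over $\Pi(F_i)$ of
> $$\sum_{|t|\le b}(p_\pi(t)-p_n(t))^2.$$
> Decide whether $\pi_i$ is tight.
> 3. Return the first $(F_i,\pi_i)$ that is tight, has all its fragments in TB, and satisfies
> $$d(p_{\pi_i},p_n)\le d(p_{\rm EC},p_{\rm HC})+\tau_n.$$
> If there is none, return the DOP\* grammar.

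*Figure 2: The DOP† estimation algorithm*

Write $p^\dagger$ for the estimate. The main difficulty is that the weights of an STSG need not be identifiable, so the usual regularity assumptions fail. We use finite generation of polynomial ideals instead, a device familiar from singular learning theory [19].

**Theorem 6.1** *DOP† runs in time polynomial in the number of nodes of the treebank and returns at most that many fragments. Moreover:*

*(a) For every $p$, we have $d(p,p^\dagger)\le2d(p,p_{\rm EC})+2d(p,p_{\rm HC})+\tau_n$. In particular, DOP† is strongly consistent.*

*(b) Let $p$ be generated by a grammar of finite mean tree size. Then $\mathbb E\,d(p,p^\dagger)=O(n^{-1/2})$. Let $F^*$ be the first frame for which $Z=\{\pi\in\Pi(F^*):p_\pi=p\}$ is nonempty. Almost surely, the returned frame is $F^*$ for all large $n$, and the distance from the returned weights to $Z$ tends to zero.*

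*Proof.* The output of Step 2 has length at most $n$. For a tight $\pi$, we have $d(p_\pi,p_n)=\sum_{t:\,p_n(t)>0}(p_n(t)-p_\pi(t))_+$, and each $p_\pi(t)$ can be computed exactly in polynomial time by dynamic programming over the nodes of $t$. The DOP\* grammar is also computable in polynomial time: shortest derivations are found by dynamic programming over pairs consisting of a held-out node and a node of EC. This proves the time bound. The fragment bound follows from the length of the output of Step 2 and [21, Theorem 5.2].

For (a), use (3) if DOP\* is returned. Otherwise apply the triangle inequality to the test in Step 3, noting that $d(p,p_n)$ and $d(p_{\rm EC},p_{\rm HC})$ are each at most $d(p,p_{\rm EC})+d(p,p_{\rm HC})$.

For (b), note first that every $\pi^*\in Z$ is strictly positive and makes every fragment of $F^*$ reachable. Otherwise we could delete fragments and obtain a smaller frame generating $p$.

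Consider the polynomials $g_t(\pi)=p_\pi(t)-p(t)$ in the weights of $F^*$. By Hilbert's basis theorem, there is $b_0\ge2$ such that those with $|t|\le b_0$ generate the same ideal as all of them. Put $\Gamma(\pi)=\max_{|t|\le b_0}|g_t(\pi)|$. Then $Z$ is the zero set of $\Gamma$ in $\Pi(F^*)$.

CLAIM 1 *There are $a,\varepsilon_0>0$ such that every $\pi\in\Pi(F^*)$ with $\Gamma(\pi)<\varepsilon_0$ is tight and satisfies $d(p,p_\pi)\le a\,\Gamma(\pi)$.*

*Proof.* Take $\delta$ from Lemma 2.1. For $\pi^*\in Z$, let $U$ be the complex polydisc given by $|\pi(f)-\pi^*(f)|<\delta\pi^*(f)$ for all $f$. The polynomial $p_\pi(t)$ has nonnegative coefficients and degree at most $|t|$, so

$$\sup_U|g_t|\le2(1+\delta)^{|t|}p(t).$$

Cartan's theorem gives a neighbourhood $U'\subseteq U$ of $\pi^*$ and a constant $a'$, both independent of $t$, such that

$$|g_t(\pi)|\le a'(1+\delta)^{|t|}p(t)\,\Gamma(\pi)\qquad\text{for }\pi\in U'.$$

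By the choice of $\delta$, summing over $t$ gives $\sum_t|g_t(\pi)|\le a''\,\Gamma(\pi)$ on $U'$.

Every $\pi\in U\cap\Pi(F^*)$ is tight. Indeed, whether a derivation lasts more than $m$ steps is determined by its first $m$ choices. Comparison with $\pi^*$ bounds the probability of this event by $(1+\delta)^m\,p\{|t|>m\}$, which tends to zero.

Finitely many of the sets $U'$ cover the compact set $Z$. On the rest of $\Pi(F^*)$, which is also compact, $\Gamma$ is bounded below by some $\varepsilon_0>0$. ◀

Write $F^*=F_{i^*}$ and $\xi=\big(\sum_t(p_n(t)-p(t))^2\big)^{1/2}$. Since $\mathbb E\xi^2\le1/n$, we have $\mathbb E\xi\le n^{-1/2}$.

CLAIM 2 *For all large $n$ and every treebank, Step 2 produces $\pi_{i^*}$, and $\Gamma(\pi_{i^*})\le2\xi+O(1/n)$.*

*Proof.* A fixed round reads a bounded initial part of the table. It locates each coordinate of a minimizer by $O(\log n)$ bisection steps, rounds down, and gives the remaining weight to one fragment per root label. Each bisection step and each tightness test is a first-order sentence of fixed shape with $O(\log n)$-bit coefficients. So any fixed number of rounds takes time polynomial in $\log n$. For large $n$, the last completed round therefore has $b\ge\max\{b_0,i^*\}$.

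At a point of $Z$, the objective of that round is at most $\xi^2$. The same is then true at the exact minimizer, which has $\Gamma\le2\xi$ by the triangle inequality. Rounding adds $O(1/n)$, because $\Gamma$ is Lipschitz on $\Pi(F^*)$. ◀

CLAIM 3 *Outside an event of probability $O(n^{-2})$, Step 3 returns $(F^*,\pi_{i^*})$, and $\Gamma(\pi_{i^*})=O(\sqrt{\log n/n})$.*

*Proof.* The distributions $p_{\rm EC}$ and $p_{\rm HC}$ are independent with mean $p$, and $p_n$ is a convex combination of them. By convexity and Jensen's inequality,

$$\mathbb E\,d(p,p_n)\le\max\{\mathbb E\,d(p,p_{\rm EC}),\,\mathbb E\,d(p,p_{\rm HC})\}\le\mathbb E\,d(p_{\rm EC},p_{\rm HC}).$$

Apply bounded differences with $x=2\log n$. Outside an event of probability $O(n^{-2})$, the following hold:

- $\xi=O(\sqrt{\log n/n})$;
- $d(p,p_n)\le d(p_{\rm EC},p_{\rm HC})+O(\sqrt{\log n/n})$;
- $d(p,p_{\rm EC})+d(p,p_{\rm HC})$ is at most a deterministic sequence tending to zero.

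Each fragment of $F^*$ occurs in a tree of positive probability. So all of them occur in TB, except with exponentially small probability. Since $\sqrt{\log n/n}=o(\tau_n)$, Claims 1 and 2 show that $(F^*,\pi_{i^*})$ passes Step 3 for large $n$.

For $i<i^*$, the distributions of grammars with frame $F_i$ stay a positive distance from $p$. Otherwise a limit point of their weights in the compact set $\Pi(F_i)$ would generate $p$, by continuity of each $p_\pi(t)$. By (a) and the third item above, none of these finitely many frames is returned for large $n$. ◀

The three claims give $\mathbb E\,d(p,p^\dagger)\le2a\,\mathbb E\xi+O(1/n)=O(n^{-1/2})$. By the Borel–Cantelli lemma, almost surely the returned frame is eventually $F^*$ and $\Gamma(\pi_{i^*})\to0$. By compactness, the distance from $\pi_{i^*}$ to $Z$ then tends to zero. □

Part (b) also bears on Zuidema's question of recovering the generating weights [22]. No estimator can distinguish two grammars with the same distribution. But if the source has finite mean tree size and is the unique smallest grammar for its distribution, then DOP† recovers its fragments and, in the limit, its weights.

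## 7. Conclusions

Consistency for all distributions is compatible with the optimal rate for tree-substitution grammars, within the DOP model itself. DOP° achieves both, with a finite-sample bound in which a fragment costs only its joints. The same bound controls the size of the grammar it returns. DOP\* cannot satisfy such a bound, as a three-rule PCFG shows. DOP† combines universal consistency with polynomial training time and the rate $n^{-1/2}$ for every grammar of finite mean tree size.

These results are theoretical, and we have run no experiments. DOP° relies on exhaustive search, and DOP† may need a very large treebank before its enumeration reaches the right frame. It remains open whether Theorem 6.1(b) extends to grammars of infinite mean tree size, and whether Theorem 5.4 holds with a fixed number of nonterminals.
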